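# A SHARP THRESHOLD FOR POLYNOMIAL-TIME CERTIFICATION AGAINST UNIVERSAL PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how much of the certificate of Zeng et al. (2023) against universal $\ell_\infty$ perturbations can be recovered in polynomial time. Their method bounds each sample's margins linearly and then solves a mixed integer linear program (MILP). Suppose that, for a network with $K$ classes, the MILP certifies nearly perfect accuracy at radius $\epsilon$. For fixed $K$ and rational $r\in(0,1]$, we prove that unless P = NP, no polynomial-time method can always certify a constant error below $\min\{1,(K-1)r^2\}$ at radius $r\epsilon$. This worst-case bound holds for ReLU networks with one hidden layer on which the linear bounds are exact. A semidefinite program attains it, including the leading constant, as the MILP's error tends to zero. With ten classes, for example, it is NP-hard to distinguish 99.9% accuracy under every universal perturbation of norm $\epsilon$ from 0.1% accuracy under one of norm $\epsilon/3$.

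## 1 INTRODUCTION

A universal perturbation (UP) is one vector that causes errors when added to many different inputs (Moosavi-Dezfooli et al., 2017). Zeng et al. (2023) certify robustness against UPs in two stages. Linear relaxation first gives affine lower bounds on the margins of each sample. An MILP then finds the shared perturbation that defeats these bounds on the most samples.

The number of integer variables depends only on the batch size and the number of classes. Large batches are needed for precise statements about the population, however, and exact solvers may take exponential time in the batch size. One could stop the solver early or relax the program, and accept a smaller radius in return. This raises a question:

*If the MILP certifies high accuracy at one radius, what accuracy can an efficient algorithm certify at a smaller radius?*

We answer it exactly, in the worst case, in the limit where the MILP's error tends to zero. Let $K$ be the number of classes and $r$ the ratio of the two radii, both fixed. The contributions are:

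- **A lower bound.** Certifying any constant error below $\min\{1,(K-1)r^2\}$ is NP-hard, even if the MILP's error at the larger radius is at most an arbitrarily small positive constant (Theorem 1).
- **A matching certificate.** A semidefinite program (SDP) attains this threshold as the MILP's error tends to zero (Theorem 2).
- **A population version.** Unless NP ⊆ BPP, the lower bound also holds for randomized polynomial-time methods that certify accuracy on the data distribution (Corollary 2).

## 2 BACKGROUND AND RELATED WORK

**Certification Against UPs.** Later verifiers strengthen the MILP by tracking differences between executions (Banerjee et al., 2024), refining bounds jointly (Banerjee & Singh, 2024), or branching (Suresh et al., 2024). Our lower bound covers any such verifier run for polynomial time. The classical hardness of verification (Katz et al., 2017) comes from neurons that change sign within the input region. Our networks have no such neurons, so each individual sample is easy to verify exactly.

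**Hardness of Linear Systems and Moment Bounds.** The MILP is a norm-constrained relative of the maximum feasible subsystem problem. For halfspaces, agreement close to $1$ is NP-hard to distinguish from agreement close to $1/2$ (Guruswami & Raghavendra, 2009). Diakonikolas et al. (2020) prove running-time lower bounds that allow a small slack in the margin and an error factor below two. Closest in spirit, Hopkins & Li (2019) show under the small-set expansion hypothesis that second-moment certificates of resilience are hard to improve. We know of no earlier result that determines the trade-off between radius and error studied here.

**Reductions and Rounding.** We use the subspace encoding of Smooth Label Cover due to Guruswami et al. (2016) and Briët et al. (2017). Lemma 1 is their argument. Exchanging variables with equal first two moments is the idea behind the invariance principle (Mossel et al., 2010), which underlies the Unique Games hardness of Grothendieck's problem (Raghavendra & Steurer, 2009). A proof of the Unique Games Conjecture was announced in 2026 (see Heilman, 2026), but our argument does not depend on it. The upper bound uses Gaussian truncation and sign rounding from proofs of Grothendieck's inequality (see Pisier, 2012). Lemma 6 is a finite, quantitative form of a factorization theorem of Maurey (1974).

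## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

Rescale the inputs so that $\epsilon=1$. For each sample $(x_i,y_i)$, $i\in[n]$, and class $j\ne y_i$, linear relaxation of the network $f$ supplies rational $a_{ij},b_{ij}$ with

$$f_{y_i}(x_i+\delta)-f_j(x_i+\delta)\ge a_{ij}\cdot\delta+b_{ij}\qquad(\|\delta\|_\infty\le1).$$

For $0<r\le1$, define

$$\operatorname{err}(r)=\max_{\|\delta\|_\infty\le r}\ \frac1n\,\#\Big\{i:\min_{j\ne y_i}(a_{ij}\cdot\delta+b_{ij})\le0\Big\}.$$

The MILP for Eq. (4) of Zeng et al. computes $1-\operatorname{err}(r)$. When the linear bounds are exact, this is the true worst-case accuracy on the batch.

**Definition 1.** For constants $K\ge2$, $0<\eta<p<1$ and rational $r\in(0,1]$, the problem $\mathrm{Gap}(K,r,p,\eta)$ is to distinguish *robust* instances, with $\operatorname{err}(1)\le\eta$, from *vulnerable* instances, with $\operatorname{err}(r)\ge p$.

A sound certifier that reports error below $p$ at radius $r$ on every robust instance solves this problem.

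### 3.2 A LOWER BOUND FOR EFFICIENT CERTIFICATION

**Theorem 1.** *If $p<(K-1)r^2$, then $\mathrm{Gap}(K,r,p,\eta)$ is NP-hard for every $\eta\in(0,p)$. This holds even when the algorithm is given the network and all of the following are true:*

- *The network has one hidden ReLU layer and classifies every clean sample correctly.*
- *No neuron changes sign on the unit $\ell_\infty$ ball around any sample.*
- *The linear bounds are exact.*

The threshold comes from two random variables. One takes the values $\pm1$ and has mean $s$. The other equals $1/s$ with probability $s^2$ and is zero otherwise. Both have mean $s$ and second moment $1$.

From a Label Cover instance we construct a linear map from perturbations to margin losses. If the instance is far from satisfiable, every perturbation in the unit ball gives losses that rarely exceed $1+o(1)$. If it is satisfiable, some perturbation distributed nearly like the first variable gives losses distributed nearly like the second. After scaling by about $s$, it fools about an $s^2$ fraction of the samples. The $K-1$ wrong classes can claim disjoint sets of samples. Appendix A.1 gives the proof.

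### 3.3 AN SDP FORMULATION THAT ATTAINS THE LOWER BOUND

Let $I_0$ be the set of samples with some $b_{ij}\le0$. For the others put $c_{ij}=-a_{ij}/b_{ij}$, so that $\delta$ fools sample $i$ exactly when some $c_{ij}\cdot\delta\ge1$. Let $\mathcal C$ be the set of positive semidefinite matrices with unit diagonal, and define

$$\operatorname{sdp}(r)=\max_{M\in\mathcal C}\frac1n\Big(|I_0|+\sum_{i\notin I_0}\min\Big\{1,\ r^2\sum_{j\ne y_i}c_{ij}^\top Mc_{ij}\Big\}\Big).\tag{1}$$

With one auxiliary variable per sample this is an SDP, solvable to any fixed precision in polynomial time.

**Theorem 2.** *There is an absolute constant $C$ such that, for every instance and all $r,\gamma\in(0,1]$,*

$$\operatorname{err}(r)\le\operatorname{sdp}(r)\le(1+\gamma)^2(K-1)r^2+C\gamma^{-4}\operatorname{err}(1).$$

*Also, $\operatorname{sdp}(r)\le2500(K-1)r^2+4\operatorname{err}(1)$.*

The proof is in Appendix A.2. Together, the theorems locate the threshold.

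**Corollary 1.** *If $p<(K-1)r^2$, then $\mathrm{Gap}(K,r,p,\eta)$ is NP-hard for every $\eta\in(0,p)$. If $p>(K-1)r^2$, it is solvable in polynomial time for all sufficiently small $\eta>0$.*

## 4 GENERALIZATION TO THE POPULATION

Let $\operatorname{acc}(r)$ be the least population accuracy under a UP of norm at most $r$. Theorem 2 of Zeng et al. gives $\operatorname{acc}(r)\ge1-\operatorname{err}(r)-t^*(\xi,n)$ with probability at least $1-\xi$, where $t^*(\xi,n)=O(n^{-1/2})$ for fixed $\xi$. Substituting $\operatorname{sdp}(r)$ for $\operatorname{err}(r)$ gives an efficient population certificate.

More generally, a *population certifier* is a randomized algorithm that receives a network and independent samples. For every network and distribution, its output must be at most $\operatorname{acc}(r)$ with probability at least $2/3$.

**Corollary 2.** *Assume NP ⊄ BPP, and fix $K,r,p,\eta$ as in Theorem 1. For every population certifier running in time polynomial in the description sizes of the network and of one sample, there are a network and a distribution with $\operatorname{acc}(1)\ge1-\eta$ on which its output exceeds $1-p$ with probability less than $2/3$.*

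*Proof.* Otherwise, run the certifier on the uniform distribution over a batch from Theorem 1. With probability at least $2/3$, its output exceeds $1-p$ on robust instances and is at most $1-p$ on vulnerable ones. This puts NP in BPP. ∎

These distributions need only polynomially many samples. For a distribution on $n$ points, $O(n/\eta^2)$ samples give an empirical distribution within total variation $\eta$ with probability $0.9$. The exactly solved MILP then certifies population accuracy $1-3\eta$ at the full radius, with confidence $0.9$.

## 5 IMPLICATIONS

**Cost in radius.** To guarantee a certificate of accuracy $1-p$ on nearly perfect instances, a polynomial-time method must shrink the radius by a factor of $\sqrt{(K-1)/p}$, unless P = NP. Any larger factor suffices once the MILP's error is small enough. For 90% accuracy, the factor is about $9.5$ with ten classes and about $100$ with a thousand classes.

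**Complete loss of the certificate.** When $r\ge1/\sqrt{K-1}$, Theorem 1 allows every $p<1$. No positive constant accuracy can then be guaranteed efficiently. Taking $K=10$ and $r=1/3$ gives the example in the abstract.

**Tighter linear bounds.** Improving the first stage cannot remove these losses, because that stage is already exact on the hard instances.

## 6 CONCLUSION

Assuming P ≠ NP, the best error that polynomial-time certification can guarantee at a fraction $r$ of the MILP's radius is $\min\{1,(K-1)r^2\}$, in the limit of vanishing MILP error. The hard networks are large and specially constructed, so the result does not predict solver behaviour on trained models. The exact trade-off at a fixed positive MILP error remains open.

## A PROOFS

Throughout, $Z$ is a standard normal variable and $\operatorname{clip}$ truncates to $[-1,1]$. We write $|\cdot|$ for the norm of a Euclidean space and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_4$ for norms of random variables.

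### A.1 PROOF OF THEOREM 1

#### Step 1: A subspace from Label Cover

A Smooth Label Cover instance is a regular graph on $V$ with maps $\pi_{eu},\pi_{ev}:[R]\to[R']$ for each edge $e=(u,v)$. A labeling $V\to[R]$ satisfies $e$ if the two labels have the same image.

We use the following theorem of Guruswami et al. (2016), as stated by Briët et al. (2017, Theorem 2.1 of the arXiv version). For all $\varepsilon_0,\gamma_0>0$ there are constants $R,R',t_0$, with $t_0$ depending only on $\varepsilon_0$, for which it is NP-hard to distinguish satisfiable instances (YES) from those where every labeling satisfies less than an $\varepsilon_0$ fraction of the edges (NO). The instances have three further properties:

1. Two distinct labels at a vertex have the same image on at most a $\gamma_0$ fraction of its edges.
2. Every fiber of every $\pi_{ev}$ has at most $t_0$ elements.
3. Any $\beta$ fraction of the vertices induces at least a $\beta^2/2$ fraction of the edges.

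Let $E$ consist of all $w=(w_v)_{v\in V}$, $w_v\in\mathbb R^R$, such that

$$\sum_{i\in\pi_{eu}^{-1}(i')}w_u(i)=\sum_{i\in\pi_{ev}^{-1}(i')}w_v(i)\qquad\text{for all }e=(u,v),\ i'\in[R'].$$

Give $E$ the inner product $\langle w,w'\rangle=\mathbb E_v\,w_v\cdot w'_v$. In the YES case, a satisfying labeling gives a unit vector $w^*\in E$ whose blocks are standard basis vectors.

**Lemma 1.** *For every $\beta\in(0,1)$, one can choose $\varepsilon_0,\gamma_0$ so that, in the NO case, each $w\in E$ has at most $\beta|V|$ vertices with $\|w_v\|_\infty\ge\beta$ and $|w_v|\le1/\beta$.*

*Proof.* Take $\varepsilon_0=\beta^{10}/64$, and then $\gamma_0$ with $\gamma_0(16t_0^2/\beta^4)^2\le\beta^2/4$. Suppose the set $V_0$ of such vertices has more than $\beta|V|$ elements.

Call a label $i$ at $v\in V_0$ *visible* if $|w_v(i)|\ge\beta/(4t_0)$. There are at most $16t_0^2/\beta^4$ visible labels at $v$. By properties 1 and 3, at least a $\beta^2/4$ fraction of all edges lie inside $V_0$ and have both maps injective on visible labels.

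On such an edge $(u,v)$, take $i$ with $|w_u(i)|\ge\beta$. The sum over its fiber has magnitude at least $3\beta/4$. The matching fiber at $v$ has at most one visible label, and its invisible labels contribute at most $\beta/4$. It therefore contains a label of magnitude at least $\beta/2$.

Label each vertex of $V_0$ uniformly among its at most $4/\beta^4$ labels of magnitude at least $\beta/2$. The expected fraction of satisfied edges is at least $(\beta^2/4)(\beta^4/4)^2=\varepsilon_0$, a contradiction. ∎

#### Step 2: A random vector in the subspace

**Lemma 2.** *Fix rational $\theta\in(0,1/2]$ and $\tau>0$. For sufficiently small constant $\beta$, one can construct in polynomial time a rational random vector $X\in E$, determined by a uniform seed from a set of polynomial size. It has mean zero and covariance $\sigma^2I$, with rational $\sigma^2\in[\theta/2,\theta]$, and satisfies the following.*

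- *YES: $N=\langle w^*,X\rangle+\theta$ is a nonnegative integer, with $\mathbb EN=\theta$ and $\mathbb EN(N-1)\le\theta^2$.*
- *NO: for every $w\in E$ and convex $1$-Lipschitz $\psi:\mathbb R\to\mathbb R$,*

$$\mathbb E\psi(\langle w,X\rangle)\le\mathbb E\psi(\sigma|w|Z)+\tau|w|.\tag{2}$$

*Proof.* Let $J\ge2$ be an integer. Draw $\ell$ uniformly from $\{J^4,J^8,\dots,J^{4J^2}\}$. Then draw independent uniform vertices $v_1,\dots,v_\ell$ and independent Bernoulli variables $\chi_{hi}$ of mean $\theta/\ell$. Define $X\in E$ by

$$\langle w,X\rangle=\sum_{h\le\ell}\sum_{i\le R}w_{v_h}(i)\,(\chi_{hi}-\theta/\ell)\qquad(w\in E).$$

Linear algebra computes $X$, and the seed consists of a constant number of vertices and bounded integers. The mean is zero and the covariance is $\sigma^2I$, with $\sigma^2=\theta\,\mathbb E(1-\theta/\ell)$. In the YES case, $N$ is $\mathrm{Bin}(\ell,\theta/\ell)$ given $\ell$, which proves the first claim.

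In the NO case, rescale so that $|w|=1$, and put $Y^2=\ell^{-1}\sum_h|w_{v_h}|^2$. Split this as $Y_1^2+Y_2^2+Y_3^2$, with $Y,Y_1,Y_2,Y_3\ge0$, according as $|w_{v_h}|^2$ lies in $[0,\ell/J^2]$, $(\ell/J^2,\ell J^2]$ or $(\ell J^2,\infty)$.

- Given $\ell$, the variable $Y_1^2$ has mean at most $1$ and variance at most $J^{-2}$. So $\mathbb E(Y_1-1)_+\le\mathbb E(Y_1^2-1)_+\le1/J$.
- The middle intervals for the $J^2$ values of $\ell$ are disjoint. So $\mathbb EY_2^2\le J^{-2}$.
- Markov's inequality gives $\mathbb P(Y_3\ne0)\le J^{-2}$. Since $\mathbb EY_3^2\le1$, we get $\mathbb EY_3\le1/J$.

Hence $\mathbb E(Y-1)_+\le3/J$.

Given $\ell$ and the vertices, $\langle w,X\rangle$ is a sum of independent centered terms, with standard deviation $\nu\le\sqrt\theta\,Y$. Its Wasserstein distance from $\nu Z$ is at most $3\nu^{-2}$ times the sum of the third absolute moments (Chen et al., 2011, Chapter 3). This is at most $3\beta$ if all sampled blocks have $\|w_{v_h}\|_\infty<\beta$.

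By Lemma 1 and Markov's inequality, at most a $\beta+\beta^2$ fraction of the vertices violate this condition. So it fails with probability at most $2\beta J^{4J^2}$, and the distance is then still at most $2\nu\le2Y$.

Finally, $t\mapsto\mathbb E\psi(tZ)$ is nondecreasing and $1$-Lipschitz on $t\ge0$. Since $\sigma\ge\sqrt\theta(1-1/J)$, we have $(\nu-\sigma)_+\le(Y-1)_++1/J$. Using $\mathbb EY^2=1$ and Cauchy–Schwarz, the total error in (2) is at most

$$3\beta+2\sqrt{2\beta J^{4J^2}}+4/J.$$

Choose $J$ large and then $\beta$ small. ∎

#### Step 3: The linear maps

Put $k=K-1$. Fix rational $s\in(0,r)$ with $p<ks^2<1$, and rational $\lambda\in(1,r/s)$. Step 6 will choose integers $B,T$ and rationals $\rho\in(0,1)$ and $0<\mu<\min\{1/2,s^2\}$. Set $\theta=\mu/T$.

Take $B$ groups of $T$ slots, and let $b(t)$ be the group of slot $t$. Attach an independent copy $X_t$ of $X$ to each slot. Their joint seed is uniform on a set $\Omega$ of polynomial size.

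For $T$ a multiple of the relevant denominators, define deterministic marks $\omega_t^j$, $0\le j\le k$, within each group:

- For $j=0$, a $(1+s)/2$ fraction of the slots have mark $1$, and the rest have mark $-1$.
- For $j\ge1$, an $s^2$ fraction have mark $1/s$, and the rest have mark $0$. The slots with nonzero marks are disjoint for different $j\ge1$.

For every $j$, the marks in a group have mean $s$ and mean square $1$. In $H=E\otimes\mathbb R^2\otimes\mathbb R^B$, define

$$z_t^j=X_t\otimes\frac{\Sigma^{-1/2}(1,\omega_t^j)^\top}{\sigma\sqrt T}\otimes e_{b(t)},\qquad\Sigma=\begin{pmatrix}1&s\\s&1\end{pmatrix}.$$

For fixed $j$ these vectors are independent and centered. Their covariances $C_t$ satisfy

$$\sum_tC_t=I,\qquad C_t\preceq\kappa I,\qquad\kappa=\frac{1+s^{-2}}{(1-s)T}.\tag{3}$$

We use standard facts about Hermite expansions (Janson, 1997). Let $g$ be standard Gaussian in $H$. A square-integrable function $q(g)$ has orthogonal Hermite components $q_m$. They are represented by symmetric $m$-linear forms $Q_m$ with $\|q_m\|_2^2=|Q_m|^2/m!$. The functions $\mathcal E_\alpha(g)=\exp(\langle\alpha,g\rangle-|\alpha|^2/2)$ have $Q_m=\alpha^{\otimes m}$ and span a dense subspace.

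The Gaussian noise operator $U$ multiplies $q_m$ by $\rho^m$. It is self-adjoint, and Jensen's inequality gives $\mathbb E\psi(Uq)\le\mathbb E\psi(q)$ for convex $\psi$. Write $D(q)=\sum_mm^2\|q_m\|_2^2$.

Define a function on $\Omega$ by summing over all sets $S$ of slots:

$$A_jq=\sum_SQ_{|S|}\big((z_t^j)_{t\in S}\big).$$

In particular, $A_j\mathcal E_\alpha=\prod_t(1+\langle\alpha,z_t^j\rangle)$. Terms with different $S$ are orthogonal, so

$$\|A_jq\|_2^2=\sum_m\frac1{m!}\sum_{t_1,\dots,t_m\text{ distinct}}\langle Q_m,(C_{t_1}\otimes\dots\otimes C_{t_m})Q_m\rangle.$$

By (3), the tensor products over all tuples sum to $I$. Those with a repetition in two specified positions sum to at most $\kappa I$. Therefore

$$0\le\|q\|_2^2-\|A_jq\|_2^2\le\kappa D(q).\tag{4}$$

This calculation uses only independence, means and covariances. It remains valid if any of the $X_t$ are replaced by independent $\mathcal N(0,\sigma^2I)$ vectors in $E$.

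The maps of the reduction are

$$F_j=A_jU^2A_0^*:\mathbb R^\Omega\to\mathbb R^\Omega\qquad(1\le j\le k).$$

To compute them, note that the degree-$m$ form of $A_0^*\delta$ is $m!\,\mathbb E\big[\delta\sum_{|S|=m}\operatorname{Sym}(\bigotimes_{t\in S}z_t^0)\big]$. Thus

$$(F_j)_{il}=\frac1{|\Omega|}\sum_{\mathcal M}\prod_{(t,t')\in\mathcal M}\rho^2\langle z_t^j(i),z_{t'}^0(l)\rangle,$$

where $\mathcal M$ ranges over the partial matchings between two copies of the slots. There are constantly many matchings, and the inner products are rational. So $F_j$ is computable in polynomial time.

#### Step 4: The NO case

Put $\zeta=BT\tau/\sigma+\sqrt\kappa/(1-\rho)$.

**Lemma 3.** *In the NO case, for all $0\le j\le k$, square-integrable $q$, and convex $1$-Lipschitz $\psi$,*

$$\mathbb E\psi(A_jUq)\le\mathbb E\psi(q)+\zeta\|q\|_2.$$

*Proof.* Replace the $X_t$ by Gaussians one at a time. Given the other variables, the current function has the form $c+\langle w,X_t\rangle$ with $w\in E$. Its second moment is at most $\|q\|_2^2$ by (4), so $\sigma^2\mathbb E|w|^2\le\|q\|_2^2$. By (2), applied to $\psi(c+\cdot)$, each replacement decreases $\mathbb E\psi$ by at most $\tau\|q\|_2/\sigma$.

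Let $\tilde A_j$ be the operator after all replacements. Now $g=\sum_tz_t^j$ is standard Gaussian. Moreover, $\tilde A_jq$ is the orthogonal projection of $q(g)$ onto the functions that are affine in each Gaussian vector separately. For $q=\mathcal E_\alpha$ this follows by projecting each independent factor, and the general case follows by density. By Pythagoras and (4),

$$\|\tilde A_jUq-(Uq)(g)\|_2^2\le\kappa D(Uq)\le\frac{\kappa\|q\|_2^2}{(1-\rho)^2}.$$

Combine these estimates with $\mathbb E\psi(Uq)\le\mathbb E\psi(q)$. ∎

**Lemma 4.** *In the NO case, $\mathbb E(|F_j\delta|-1)_+\le2\zeta$ for all $\delta\in[-1,1]^\Omega$ and $1\le j\le k$.*

*Proof.* Let $h=UA_0^*\delta$, so $\|h\|_2\le1$, and let $e=h-\operatorname{clip}(h)$. Lemma 3 with $j=0$ and $\psi=|\cdot|$ gives

$$\|e\|_1+\|e\|_2^2=\mathbb E[he]=\mathbb E[\delta\,A_0Ue]\le\|A_0Ue\|_1\le\|e\|_1+\zeta\|e\|_2.$$

Hence $\|e\|_2\le\zeta$. Apply Lemma 3 again, to $F_j\delta=A_jUh$ with $\psi(x)=(|x|-1)_+$. The resulting bound is at most $\|e\|_1+\zeta\le2\zeta$. ∎

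#### Step 5: The YES case

Let $N_t=\langle w^*,X_t\rangle+\theta$, and let $n_b$ be the sum of $N_t$ over group $b$. Then $\mathbb En_b=\mu$ and $\mathbb En_b(n_b-1)\le\mu^2$.

If the first group with $n_b>0$ has $n_b=1$, let $t$ be its slot with $N_t=1$ and set $O^j=\omega_t^j$. In all other cases set $O^j=0$. The perturbation is $\delta^*=O^0\in\{-1,0,1\}^\Omega$.

**Lemma 5.** *In the YES case, the events $\{O^j=1/s\}$, $1\le j\le k$, are disjoint, and each has probability at least $(s^2-\mu)(1-(1-\mu)^B)$. Moreover, for a constant $\Lambda$ depending only on $\mu$ and $B$,*

$$\|F_j\delta^*-O^j\|_2\le\frac2s\Big(2\sqrt\mu+\frac{B^2}{\sqrt T}\Big)+(\sqrt\kappa+1-\rho^2)\sqrt\Lambda.\tag{5}$$

*Proof.* Disjointness follows from the choice of marks. Let $n'_b$ be the part of $n_b$ contributed by slots with $\omega_t^j=1/s$. Since $\mathbb 1\{n_b=n'_b=1\}\ge n'_b-n_b(n_b-1)$, this event has probability at least $\mu s^2-\mu^2$. All earlier groups have zero count with probability at least $(1-\mu)^{b-1}$. Summing over $b$ gives the probability bound.

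For (5), we find one function $q$ with $A_jq$ close to $O^j$ for every $0\le j\le k$. Put

$$\alpha_b=\sigma\sqrt T\,w^*\otimes\Sigma^{1/2}e_1\otimes e_b,\qquad\alpha'_b=\sigma\sqrt T\,w^*\otimes\Sigma^{1/2}e_2\otimes e_b.$$

Both have squared norm at most $\mu$. Their inner products with $z_t^j$ are $N_t-\theta$ and $\omega_t^j(N_t-\theta)$ when $b(t)=b$, and zero otherwise. Let $\bar\alpha_b=-(\alpha_1+\dots+\alpha_{b-1})/(1-\theta)$, and define

$$q(g)=\sum_{b=1}^B(1-\theta)^{T(b-1)}\,\mathcal E_{\bar\alpha_b}(g)\,\big(\mu s+\langle\alpha'_b,g\rangle\big).$$

We have $|\bar\alpha_b|^2\le4B\mu$ and $\alpha'_b\perp\bar\alpha_b$. So the degree-$m$ part of $\mathcal E_{\bar\alpha_b}$ and the degree-$(m+1)$ part of $\mathcal E_{\bar\alpha_b}\langle\alpha'_b,g\rangle$ both have squared norm at most $(4B\mu)^m/m!$. Hence $D(q)\le\Lambda(\mu,B)$.

The formula for $A_j\mathcal E_\alpha$ and its derivative in direction $\alpha'_b$ give

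$$A_jq=\sum_b\Big(\prod_{b'<b}P_{b'}\Big)L_b^j,\qquad P_b=\prod_{b(t)=b}(1-N_t),\qquad L_b^j=\sum_{b(t)=b}\omega_t^jN_t.$$

Here $|L_b^j|\le n_b/s$, so $\|L_b^j\|_2\le1/s$. Also $\mathbb E(1-N_t)^2\le1-\theta+\theta^2$ and $\mathbb P(N_t=0)\ge1-\theta$. Thus $\|P_b\|_2\le1$ and

$$\|P_b-\mathbb 1\{n_b=0\}\|_2^2\le(1-\theta+\theta^2)^T-(1-\theta)^T\le T\theta^2\le1/T.$$

The groups are independent, so replacing every $P_b$ by this indicator changes $A_jq$ by at most $B^2/(s\sqrt T)$ in $L_2$.

The result of this replacement is $L_b^j$ for the first group with $n_b>0$, or zero if there is none. It differs from $O^j$ only if that group has $n_b\ge2$. Its squared distance from $O^j$ is at most

$$\frac{\mathbb E[n_1^2\,\mathbb 1\{n_1\ge2\}]}{s^2\,\mathbb P(n_1\ge1)}\le\frac{2\mu^2}{s^2(\mu-\mu^2)}\le\frac{4\mu}{s^2}.$$

So $\|A_jq-O^j\|_2\le(2\sqrt\mu+B^2/\sqrt T)/s$ for all $0\le j\le k$.

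Since $0\preceq I-A_0^*A_0\preceq I$, inequality (4) gives $\|A_0^*A_0q-q\|_2\le\sqrt{\kappa\Lambda}$. Also $\|U^2q-q\|_2\le(1-\rho^2)\sqrt\Lambda$. The operators $A_j$, $A_0^*$ and $U$ are contractions, so (5) follows from

$$F_j\delta^*-O^j=A_jU^2A_0^*(O^0-A_0q)+A_jU^2(A_0^*A_0q-q)+A_j(U^2q-q)+(A_jq-O^j).$$

This proves the lemma. ∎

#### Step 6: The batch and the network

Index the samples by $i\in\Omega$ and give them arbitrary labels. Number the wrong classes of each sample $1,\dots,k$. Let $c_{ij}$ be row $i$ of $F_j/\lambda$, and take the margins to be $1-c_{ij}\cdot\delta$. Put $\Delta=1/s-\lambda/r>0$.

Choose the constants in the following order. None depends on the Label Cover instance.

1. Choose $\mu$ small and then $B$ large, so that
$$k(s^2-\mu)\big(1-(1-\mu)^B\big)-\frac{25k\mu}{s^2\Delta^2}>p.\tag{6}$$
2. Choose $\rho$ close to $1$ and then $T$ large, so that the right side of (5) is at most $5\sqrt\mu/s$ and $\sqrt\kappa/(1-\rho)\le\eta(\lambda-1)/(4k)$.
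3. Choose $\tau$ with $BT\tau\sqrt{2/\theta}\le\eta(\lambda-1)/(4k)$.
4. Choose $\beta$ by Lemma 2 and $\varepsilon_0,\gamma_0$ by Lemma 1.

In the NO case, Lemma 4 and Markov's inequality give $\operatorname{err}(1)\le2k\zeta/(\lambda-1)\le\eta$.

In the YES case, $r\delta^*$ fools sample $i$ whenever $O^j(i)=1/s$ and $|(F_j\delta^*-O^j)(i)|<\Delta$ for some $j\ge1$. Lemma 5, Chebyshev's inequality and (6) give $\operatorname{err}(r)>p$.

It remains to realize these margins. Use inputs $(x,x')\in\mathbb R^\Omega\times\mathbb R^\Omega$. Let $L$ be $3$ plus the largest $\ell_1$ norm of any $c_{ij}$, and place sample $i$ at $(0,2Le_i)$. Starting from zero logits, add for each $i,j$ the term

$$\operatorname{ReLU}(c_{ij}\cdot x-1+x'_i-L)-\operatorname{ReLU}(x'_i-L)$$

to the logit of the $j$-th wrong class of sample $i$.

On the unit ball around sample $i$, the neurons indexed by $i$ are active and all others are inactive. The correct logit is therefore $0$, and the wrong logits are $c_{ij}\cdot\delta-1$, where $\delta$ is the first block of the perturbation. The margins are exactly as required, and they equal $1$ on clean samples. ∎

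### A.2 PROOF OF THEOREM 2

Write $\eta=\operatorname{err}(1)$. Taking $\delta=0$ shows that $|I_0|\le\eta n$.

**Lemma 6.** *For every $M\in\mathcal C$, at most $3\eta n$ samples outside $I_0$ have $\max_jc_{ij}^\top Mc_{ij}>2500$.*

*Proof.* Let $S$ be the set of these samples, assumed nonempty, and let $c_i$ be a maximizing vector for each. Choose $M^*\in\mathcal C$ maximizing $\prod_{i\in S}c_i^\top M^*c_i$, and put $\nu_i=(c_i^\top M^*c_i)^{1/2}>0$. Let $i$ be uniform in $S$. Differentiating the logarithm of the product towards any $M'\in\mathcal C$ gives

$$\mathbb E_i\big[c_i^\top M'c_i/\nu_i^2\big]\le1.\tag{7}$$

Taking $M'=M$ yields $\mathbb E_i\nu_i^{-2}\le1/2500$.

Independently draw $g\sim\mathcal N(0,M^*)$. Set $\delta=\operatorname{clip}(g/3)$ coordinatewise and $e=g-3\delta$. Each coordinate of $e$ has second moment $\varrho^2=\mathbb E(|Z|-3)_+^2<0.025^2$. So (7) applies to $M'=\mathbb E[ee^\top]/\varrho^2$, and $W=(3+|c_i\cdot e|)/\nu_i$ satisfies $\|W\|_2\le0.06+0.025$.

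The variable $c_i\cdot g/\nu_i$ is standard normal, and its magnitude is at most $W$ whenever $|c_i\cdot\delta|<1$. Therefore

$$\mathbb P(|c_i\cdot\delta|<1)\le\mathbb P(|Z|\le1/4)+16(0.085)^2<1/3.$$

By symmetry, $\mathbb P(c_i\cdot\delta\ge1)\ge1/3$. Some $\delta$ thus fools at least $|S|/3$ samples, so $|S|\le3\eta n$. ∎

We now prove the theorem.

*Proof.* Given $\|\delta\|_\infty\le r$, put $u=\delta/r$ and $M=uu^\top+\operatorname{diag}(1-u_l^2)\in\mathcal C$. Then $r^2c_{ij}^\top Mc_{ij}\ge(c_{ij}\cdot\delta)^2$, so every fooled sample contributes $1$ to (1). Hence $\operatorname{err}(r)\le\operatorname{sdp}(r)$.

Lemma 6 and $|I_0|\le\eta n$ give $\operatorname{sdp}(r)\le2500(K-1)r^2+4\eta$.

For the sharp bound, fix $M\in\mathcal C$. Draw $g\sim\mathcal N(0,M)$ and put $\delta=\operatorname{sign}(g)$. Then $\mathbb E[\delta g^\top]=\sqrt{2/\pi}\,M$ and $\mathbb E[\delta\delta^\top]\in\mathcal C$. By Lemma 6, we may discard at most $4\eta n$ samples, including $I_0$, so that the rest have $\|c_{ij}\cdot\delta\|_2\le50$ for all $j$.

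Suppose a remaining sample has a vector $c=c_{ij}$ with $c^\top Mc>(1+\gamma)^2$. Put $Z=c\cdot g/\sqrt{c^\top Mc}$. Hölder's inequality gives

$$\sqrt{2/\pi}\,(1+\gamma)<\mathbb E[(c\cdot\delta)Z]\le\mathbb E|Z|+50\,\|Z\|_4\,\mathbb P(|c\cdot\delta|>1)^{1/4}.$$

Since $\mathbb E|Z|=\sqrt{2/\pi}$, the leading terms cancel. By symmetry, $\mathbb P(c\cdot\delta>1)\ge c_0\gamma^4$, where $c_0=2/(3\pi^2\,50^4)$.

No value of $\delta$ fools more than $\eta n$ samples, so there are at most $\eta n/(c_0\gamma^4)$ such samples. Every other remaining sample contributes at most $(1+\gamma)^2(K-1)r^2$ to the sum in (1). The theorem follows with $C=4+1/c_0$. ∎
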